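# State Aggregation Learning with Rogue States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft state aggregation describes a Markov system with $p$ states through a few meta-states. Existing guarantees for learning it require every state to obey the model. We allow an unknown set of "rogue" states whose outgoing transitions are arbitrary and may depend on the whole past. In the anchor-state setting of Duan, Ke and Wang, with $n$ transitions and $q$ rogue states, a polynomial-time algorithm recovers every disaggregation distribution with $\ell^1$ error $O(\sqrt{p\log n/n}+q/\sqrt n+qp/n)$. We prove that none of the three terms can be improved. When the anchor states carry constant mass, a small constant fraction of all states may be rogue and the error is $O(\sqrt{(p+\log n)/n})$. The general theorem also covers adaptive sampling, arbitrary state frequencies and approximate aggregation.

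## 1 Introduction

Soft state aggregation is a standard way to compress a large Markov system [21]. Each state moves to one of $r$ meta-states according to an aggregation distribution, and each meta-state emits the next state according to a disaggregation distribution. The transition matrix then factors as $P=UV^\top$. Duan, Ke and Wang [9] studied how to learn the factors when each meta-state has an anchor state, that is, a state that no other meta-state emits. For fixed $r$, independent stationary transitions and several regularity conditions, their main theorem gives

$$\max_k\|\hat V_k-V_k\|_1\le C\Big(1+\frac{p^{7/2}}{n^{3/2}}\Big)\sqrt{\frac{p\log^3 n}{n}}. \tag{1}$$

Later work sharpened this rate, but it still requires all $p$ rows of $P$ to follow the model exactly. This matters because anchors are rare. An anchor is entered about $n/p$ times, and any single state is left about $n/p$ times. One faulty state can therefore contribute as many counts to an anchor's column as all other states together, however large $n$ is.

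In this paper, we let an unknown set of states behave arbitrarily and determine the resulting minimax error. We find that about $\sqrt{\min(p,n/p)\log n}$ such states can be tolerated with no loss in rate, and that this order is optimal. Any fixed small fraction of rogue states still permits consistent estimation. With no rogue states, our bound removes the first factor of (1) and a factor $\log n$.

The main tool is a stopped score. We split the exits from each state into batches and stop accumulating a batch's regression score once it becomes too large. This caps the influence of rogue states. The noise in the other batches remains a martingale, so the cap adds no bias. This holds even when a typical batch never reaches a given anchor.

## 2 Related Literature

The published version [10] of [9] treats one trajectory with mixing time $\tau$. For fixed $r$ it obtains error $\tilde O((1+p\sqrt{\tau/n})\sqrt{\tau p/n})$ when $n=\tilde\Omega(\tau p^{3/2})$. The papers [22, 26] estimate a low-rank transition matrix, and [5] allows an additional entrywise sparse part. They do not recover the nonnegative factors.

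Under independent sampling, the model is a topic model with anchor words [2, 3, 18]. The bound of Ke and Wang [17] translates to $\sqrt{p\log n/n}$ under their regularity conditions, and Fan, Ke and Shi [11] extend that analysis to a growing number of topics. So our rate for independent sampling without rogue states is essentially known. These results allow no outlying documents. Work on outliers in separable factorization [13] concerns extra points in the simplex picture, whereas a rogue state corrupts a coordinate of every point. Outlier nodes in block models are studied in [4].

The closest robust problem is learning from untrusted batches, introduced by Qiao and Valiant [20] and developed in [7, 15]. There, all good batches come from nearly the same distribution. Here each state has its own unknown mixture, and we need small relative error on rare events. To our knowledge, the dependence on rogue states in our upper and lower bounds is new.

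We borrow several ideas. Grothendieck-type relaxations were used for sparse networks in [14] and for batches in [7, 15]. Our reweighting iteration follows Dalalyan and Minasyan [8], and stopping a running score goes back to Wald [24]. The ratio normalization and simplex geometry come from [9, 16, 18], and maximum-volume vertex hunting from [25]. The indistinguishable mixtures in our lower bound follow [6, 20].

## 3 The State Aggregation Model with Rogue States

We observe pairs $(X_t,X_t')\in[p]^2$ for $t=1,\dots,n$, with $n$ even. For some filtration, $X_t$ is $\mathcal F_{t-1}$-measurable and $X_t'$ is $\mathcal F_t$-measurable. Let $\mu_t$ be the conditional law of $X'_t$ given $\mathcal F_{t-1}$. This covers independent sampling (put all $X_t$ in $\mathcal F_0$), one trajectory ($X_{t+1}=X_t'$), and adaptive restarts.

Let $U\in\mathbb R^{p\times r}$ have probability vectors $u_i$ as rows, and let $V\in\mathbb R^{p\times r}$ have probability vectors $V_k$ as columns. We write $\|\cdot\|$ for the Euclidean and operator norms.

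**Assumption 1 (Aggregation outside a rogue set).** There is an unknown $\mathcal F_0$-measurable set $O\subset[p]$ such that $\|\mu_t-Vu_{X_t}\|_1\le\eta$ whenever $X_t\notin O$.

States in $O$ are *rogue* and the others are *regular*. Nothing is assumed about $\mu_t$ at rogue states. The model of [9] has $O=\emptyset$ and $\eta=0$.

**Assumption 2 (Anchors and separation).** For each $k$ there is a set $A_k$ of at most $s\le p$ states with $V_k(A_k)\ge\alpha>0$ and $V_l(A_k)=0$ for $l\ne k$. Moreover, $\|Va\|_1\ge\gamma\|a\|$ for all $a\in\mathbb R^r$.

Let $T_1$ and $T_2$ be the first and second halves of $[n]$. The sampling scheme enters only through the *design event* $\mathcal E$ on which

$$|O|\le\epsilon p,\qquad \#\{t:X_t\in O\}\le\epsilon n,\qquad \sum_{t\in T_h,\ X_t\notin O}u_{X_t}u_{X_t}^\top\succeq\gamma nI\quad(h=1,2).$$

The loss is $\mathcal L(\hat V,V)=\min_\Pi\max_k\|(\hat V-V\Pi)e_k\|_1$, where $\Pi$ ranges over permutation matrices. As in [9], $r$ is fixed. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(r,\gamma)$.

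## 4 Robust State Aggregation Learning

If $p<\log n$, we first add unvisited states so that $p=\lceil\log n\rceil$. Put $m=\lceil n/p\rceil$. For each state $i$, split the times $\{t\in T_2:X_t=i\}$ into consecutive *batches* of size $m$, the last of which may be shorter. For a batch $b$, let $N_b=\sum_{t\in b}e_{X'_t}$. Write $\|R\|_{\infty\to1}=\max\psi^\top R\phi$, the maximum being over sign vectors.

The algorithm first finds $\Phi\in\{\pm1\}^{p\times r}$ such that $M=\Phi^\top V$ is well conditioned. Then

$$Vu_{X_t}=Wx_t,\qquad\text{where } W=VM^{-1},\quad x_t=Mu_{X_t}\in[-1,1]^r.$$

The feature $x_t$ can be estimated by averaging $\Phi^\top e_{X'}$ over earlier exits from the same state. So $W$ and the vectors $\theta_A=W^\top\mathbf 1_A$ are regression coefficients. The $\theta_A$ lie in a simplicial cone whose extreme rays come from the anchor sets. Locating these rays converts $W$ into $V$.

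**Algorithm 1.** *Input:* the data and $r,\gamma,s,\alpha,\eta$. The constants $\kappa$ (small) and $K$ (large) depend only on $(r,\gamma)$.

1. **Test functions.** Let $R_0=\sum_{t\in T_1}e_{X_t}e_{X'_t}^\top$. For $k=1,\dots,r$, use [1] to find sign vectors with $d_k:=\psi_k^\top R_{k-1}\phi_k\ge c\|R_{k-1}\|_{\infty\to1}$, and set $R_k=R_{k-1}-R_{k-1}\phi_k\psi_k^\top R_{k-1}/d_k$. Put $\Phi=[\phi_1,\dots,\phi_r]$ and $z_b=\Phi^\top N_b$.

2. **Reweighted regression.** Start from $\hat W=0$ and repeat the following $\lceil\log_2n\rceil$ times. To additive accuracy 1, minimize $\operatorname{tr}D$ over diagonal $D$ and weights $w_b\in[0,1]$ subject to
$$\sum_b(1-w_b)\le\kappa p,\qquad\sum_bw_b(N_b-\hat Wz_b)(N_b-\hat Wz_b)^\top\preceq D.$$
Then set $\hat W=(\sum_bw_bN_bz_b^\top)(\sum_bw_bz_bz_b^\top)^{-1}$.

3. **Stopped scores.** For $t\in T_2$, let $\hat x_t$ be the mean of $\Phi^\top e_{X'_{t'}}$ over earlier times $t'$ in the same batch, or $0$ if there are none. For $|A|\le s$ and $\theta\in\Theta=\{\theta\in n^{-1}\mathbb Z^r:\|\theta\|\le K\}$, put
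$$g_t=\hat x_t\big(1\{X_t'\in A\}-\hat x_t^\top\theta\big),\qquad L(\theta)=K\big(1+\sqrt{m(\alpha+\|\theta\|)}+m\eta\big).$$
In each batch, add the $g_t$ in time order. If the norm of the running sum exceeds $L(\theta)$, keep that sum, ignore the rest of the batch, and call the batch *stopped*. Let $S_A(\theta)$ be the total over batches. Call $\theta$ *admissible* if at most $\kappa p$ batches are stopped. Let $\hat\theta_A$ minimize $\|S_A(\theta)\|$ over admissible $\theta$.

4. **Vertex hunting.** Let $\bar x=\frac2n\sum_{t\in T_2}\hat x_t$. Keep the sets with $\bar x^\top\hat\theta_A\ge\gamma\alpha/2$, and put $\hat y_A=\hat\theta_A/\bar x^\top\hat\theta_A$. Choose $r$ of these points as the columns of a matrix $\hat B$ with maximal $|\det\hat B|$. Take the positive part of $\hat W\hat B^{-\top}$ and normalize its columns in $\ell^1$ to get $\hat V$.

5. **Aggregation distributions.** Let $\tilde x_i$ be the mean of $\Phi^\top e_{X'_t}$ over the $n_i$ exits from $i$ in $T_2$. Let $\hat u_i$ be the Euclidean projection of $(\Phi^\top\hat V)^{-1}\tilde x_i$ onto the probability simplex.

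If a step is undefined, output arbitrary probability vectors. The algorithm does not use $\epsilon$. Its *fast variant* skips Step 3 and runs Step 4 over all $a\in[0,1]^p$, with $\hat\theta_a=\hat W^\top a$.

## 5 Main Statistical Results

Put $\ell=s\log(ep/s)+\log n$ and

$$\Delta=\sqrt{\frac pn}+\sqrt{\frac{\ell}{n\alpha}}+\frac\eta\alpha+\epsilon\Big(\sqrt{\frac p{n\alpha}}+\frac p{n\alpha}\Big).$$

We begin with the disaggregation distributions.

**Theorem 1 (Statistical error bound for $V$).** *There are $\epsilon_0,C>0$, depending only on $(r,\gamma)$, such that under Assumptions 1–2 with $\epsilon\le\epsilon_0$, Algorithm 1 satisfies*
$$\mathbb P\big(\mathcal E\cap\{\mathcal L(\hat V,V)>C\Delta\}\big)\le n^{-2}.$$
*It uses at most $(np)^C(ep/s)^{rs}$ arithmetic operations. The fast variant uses at most $(np)^C$ operations for every $s$, and satisfies the same bound with $\Delta$ replaced by $\Delta'=\alpha^{-1}(\sqrt{(p+\log n)/n}+\eta)$.*

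The aggregation distributions of the regular states are recovered as well.

**Theorem 2 (Statistical error bound for $U$).** *On $\mathcal E$, outside the same exceptional event and with the same labeling of meta-states,*
$$\|\hat u_i-u_i\|_1\le C\big(\Delta+\sqrt{\log n/n_i}\big)\quad\text{for all } i\notin O\text{ with } n_i\ge1 .$$

In the setting of [9], these bounds take the following form.

**Corollary 1 (One anchor per meta-state).** *Let $P=UV^\top$ have an anchor state for each meta-state, and let the $X_t$ be i.i.d. from its stationary law $\pi$. Suppose*
$$\pi_{\max}/\pi_{\min}\le\gamma_1,\qquad\lambda_{\min}(U^\top U)\ge\gamma_2p,\qquad\lambda_{\min}(V^\top V)\ge\gamma_2/p. \tag{2}$$
*Let Assumption 1 hold with $\eta=0$ and $|O|\le q\le cp$. Then Algorithm 1 with $s=1$ and $\alpha=1/(\gamma_1p)$ runs in polynomial time, and with probability at least $1-2n^{-2}$,*
$$\mathcal L(\hat V,V)+\max_{i\notin O}\|\hat u_i-u_i\|_1\le C\Big(\sqrt{\frac{p\log n}n}+\frac q{\sqrt n}+\frac{qp}n\Big).$$
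*Here $c$, $C$ and the input $\gamma$ depend only on $(r,\gamma_1,\gamma_2)$.*

For the lower bound, let $s'=\min(s,\lfloor p^{1/3}\rfloor)$. Define $\underline\Delta$ like $\Delta$, with $s'\log p+\log n$ in place of $\ell$.

**Theorem 3 (Minimax lower bound).** *Let $r\ge2$, $\gamma\le1/(64r(r+1)^2)$, $\alpha\le1/16$, $\epsilon\le 1$ and $n,p\ge C$. For every estimator there is a model satisfying Assumptions 1–2, with $X_t$ i.i.d. from the stationary law of $UV^\top$, such that*
$$\mathbb P\big(\mathcal E\cap\{\mathcal L(\hat V,V)\ge c\min(1,\underline\Delta)\}\big)\ge1/n.$$
*If $\log n$ is dropped from $\underline\Delta$, the probability is at least $1/4$. For $s=1$ and $\alpha=1/p$, the models satisfy (2) with $\gamma_1,\gamma_2$ depending only on $r$.*

**Remark (About regularity conditions).** Theorem 1 needs no irreducibility, no condition on singular vectors, and no bound on individual state frequencies. Conditions (2) are among the hypotheses of [10]. They also follow from those of [9, Theorem 2], which add $\lambda_{\max}(V^\top V)\le C/p$ to those of [9, Theorem 1]. Some balance condition of this kind is necessary. Appendix C.3 shows that without one, no estimator satisfies (1).

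**Remark (About trajectories).** Suppose the data form one trajectory of a Markov chain with stationary law $\pi$ and mixing time $\tau$, and $O$ is fixed. If $\sum_{i\notin O}\pi_iu_iu_i^\top\succeq4\gamma I$ and $n\ge C\tau\log n$, the matrix inequalities in $\mathcal E$ hold with probability at least $1-n^{-2}$ (Appendix B). Under (2) and with no rogue states, the error is then $O(\sqrt{p\log n/n})$. This improves the bound of [10] for fixed $r$.

**Remark (Optimality of the error bounds).** The terms in $\epsilon$ and $\eta$ are optimal for every $s$. When $s\le p^{1/3}$ or $\alpha\asymp1$, we have $\underline\Delta\asymp\Delta$. In these cases $\min(1,\Delta)$ is the minimax rate, up to constants, at the confidence level $1-o(1/n)$ used in [9]. When $\alpha\asymp1$, the fast variant attains it, and a small constant fraction of rogue states does not change the rate.

**Remark.** Some questions remain open. We have not optimized the dependence on $r$, and $s,\alpha,\eta,\gamma$ are inputs. For $s>p^{1/3}$, the term containing $\ell$ is not always matched. For growing $s$ and vanishing $\alpha$, we do not attain $\Delta$ in polynomial time. Finally, the rogue states in our lower bound have dependent exits, so rogue states restricted to fixed transition laws may be easier to handle.

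## 6 Summary

Soft state aggregation can be learned when some states ignore the model entirely. With one anchor per meta-state, $q$ rogue states cost $q/\sqrt n+qp/n$ up to constants, and a polynomial-time algorithm attains this cost. The upper bounds use only martingale arguments, so they hold under adaptive sampling.

# Appendices

## A Rationale of Algorithm 1

In this appendix $p\ge\log n$, $\epsilon\le\epsilon_0$, and $\rho:=\sqrt{p/n}+\eta$ is below a small constant. Hence $n\le mp\le2n$ and $m^{-1/2}\le\rho\le\Delta$. We choose $\kappa$ first, then $K$, and then $\epsilon_0\le\kappa/4$ and the other smallness thresholds.

"With high probability" means on $\mathcal E$, outside an event of probability $O(n^{-3})$. We never condition on $\mathcal E$. For $Z\in\mathbb R^{p\times r}$, put $\|Z\|_\square=\max_{f\in[-1,1]^p}\|Z^\top f\|$. This is within a factor $\sqrt r$ of the largest $\ell^1$ norm of a column.

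### A.1 What each step achieves

**Proposition 1 (Test functions).** *With high probability, $M$ is invertible and $\|M^{-1}\|\le C$.*

**Proposition 2 (Regression).** *With high probability, $\|\hat W-W\|_\square\le C\rho$.*

**Proposition 3 (Stopped scores).** *If $\Delta$ is below a small constant, then with high probability $\|\hat\theta_A-\theta_A\|\le C\Delta(\alpha+\|\theta_A\|)$ for all $|A|\le s$.*

**Proposition 4 (Simplex geometry).** *With high probability the following holds. Suppose Step 4 is run on a family of vectors $a\in[0,1]^p$ containing each $\mathbf 1_{A_k}$. Put $\theta_a=W^\top a$, and suppose $\|\hat\theta_a-\theta_a\|\le\delta(\alpha+\|\theta_a\|)$ throughout the family, with $\delta$ below a small constant. Then $\mathcal L(\hat V,V)\le C(\rho+\delta)$.*

### A.2 Proof of propositions

We use four known facts. In the first two, $(D_t)$ is a martingale difference sequence.

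- **Azuma–Hoeffding.** If $|D_t|\le c_t$ with $c_t$ predictable and $\sum c_t^2\le v$, then $\mathbb P(\sum D_t\ge x)\le e^{-x^2/(2v)}$.
- **Freedman [12].** If $|D_t|\le1$ and $\sum\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le v$, then $\mathbb P(\sum D_t\ge x)\le e^{-x^2/(2(v+x))}$.
- **Alon–Naor [1].** Sign vectors with $\psi^\top R\phi\ge c\|R\|_{\infty\to1}$, for an absolute $c>0$, can be found in deterministic polynomial time.
- **Nesterov [19], in dual form.** For $Q\succeq0$, $\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq Q\}\le\frac\pi2\max_{f\in\{\pm1\}^p}f^\top Qf$.

**Preliminaries.** There are at most $p+n/m\le2p$ batches. On $\mathcal E$, at most $|O|+\epsilon n/m\le2\epsilon p$ of them belong to rogue states. Number the batches by their first times. The batch $b(t)$ containing $t$, and the position of $t$ within it, are then predictable.

Let $\mathcal R=\{t\in T_2:X_t\notin O\}$ and $\xi_t=(e_{X'_t}-\mu_t)1\{X_t\notin O\}$. The $\xi_t$ are martingale differences with $\|\xi_t\|_1\le2$. Azuma's inequality and a union bound over $4^p$ pairs of sign vectors give, with probability at least $1-e^{-3p}$,

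$$\Big\|\sum_{t\in T_1}e_{X_t}\xi_t^\top\Big\|_{\infty\to1}\le C\sqrt{np}. \tag{3}$$

Let $\xi_{b,k}$ be the sum of $\xi_t$ over the first $\min(k,|b|)$ times of $b$. Fix a sign vector $f$ and a unit vector $v\in\mathbb R^{2p}$. Then $\sum_bv_bf^\top\xi_{b,k}$ is a martingale sum whose predictable increment bounds satisfy $\sum c_t^2\le4k$. Take a union bound over $f$, over $k\le m\le e^p$, and over a $\frac12$-net of at most $5^{2p}$ vectors $v$. With probability at least $1-e^{-3p}$, we get $\sum_b(f^\top\xi_{b,k})^2\le Ckp$ for all $k$ and $f$. By convexity this extends to $f\in[-1,1]^p$.

For a regular batch $b$, let $E_{b,k}$ be the corresponding sum of $e_{X'_t}-Vu_{X_t}$. Since $\|E_{b,k}-\xi_{b,k}\|_1\le k\eta$,

$$\Big(\sum_{b\text{ regular}}(f^\top E_{b,k})^2\Big)^{1/2}\le C\sqrt p\,(\sqrt k+k\eta)\qquad(k\le m,\ f\in[-1,1]^p). \tag{4}$$

At position $k+1\ge 2$ of a regular batch, $\hat x_t-x_t=\Phi^\top E_{b,k}/k$. By (4) and Cauchy–Schwarz,

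$$\sum_{t\in\mathcal R}\|\hat x_t-x_t\|\le Cp+Cp\sum_{1\le k<m}(k^{-1/2}+\eta)\le Cp(\sqrt m+m\eta)\le Cn\rho. \tag{5}$$

**Proof of Proposition 1.** Let $\bar R=\sum_{t\in T_1,X_t\notin O}e_{X_t}u_{X_t}^\top V^\top$. By (3), $\|R_0-\bar R\|_{\infty\to1}\le Cn(\rho+\epsilon)$.

Let $G$ have rank less than $r$, and choose a unit vector $a$ with $a^\top U^\top G=0$. Since $\|Ua\|_\infty\le1$,
$$\|\bar R-G\|_{\infty\to1}\ge\|\bar R^\top Ua\|_1=\Big\|V\sum_{t\in T_1,X_t\notin O}u_{X_t}u_{X_t}^\top a\Big\|_1\ge\gamma^2n.$$
Apply this to $G=R_0-R_{k-1}$, which has rank at most $k-1$. It gives $\|R_{k-1}\|_{\infty\to1}\ge\gamma^2n/2$, so $d_k\ge cn$ for every $k\le r$.

Put $\Psi=[\psi_1,\dots,\psi_r]$. The matrices $\Psi^\top R_k\Phi$ are the successive residuals of Gaussian elimination on $\Psi^\top R_0\Phi$, with pivots $d_k$. Thus $\det(\Psi^\top R_0\Phi)=\prod_kd_k\ge cn^r$. The entries of this matrix are at most $n$ in absolute value, and replacing $R_0$ by $\bar R$ changes each by at most $Cn(\rho+\epsilon)$. Hence $\det(\Psi^\top\bar R\Phi)\ge cn^r/2$.

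Now $\Psi^\top\bar R\Phi=ZM^\top$, where $Z$ is $r\times r$ with entries bounded by $n$. So $|\det M|\ge c$. The entries of $M$ are bounded by 1, and the claim follows. ∎

From now on we may therefore use

$$\|W\|_\square\le C,\qquad\Phi^\top W=I,\qquad\sum_{t\in\mathcal R}x_tx_t^\top\succeq cnI. \tag{6}$$

**Proof of Proposition 2.** Put $\zeta_b=N_b-Wz_b$. Every batch has $\|z_b\|\le\sqrt r\,m$. For a regular batch with feature $x_b$,
$$z_b=|b|x_b+\Phi^\top E_{b,m},\qquad\zeta_b=(I-W\Phi^\top)E_{b,m}.$$
For $f\in[-1,1]^p$ we have $\|f-\Phi W^\top f\|_\infty\le C$. So (4) yields
$$\sum_{b\text{ regular}}(f^\top\zeta_b)^2\le Cpm^2\rho^2,\qquad\sum_{b\text{ regular}}\big\|z_b-|b|x_b\big\|\le Cn\rho. \tag{7}$$

Let $w$ be feasible and let $v$ be a unit vector. By (6) and (7), for small $\kappa$,
$$\sum_bw_b|z_b^\top v|\ge r^{-1/2}\sum_{t\in\mathcal R}(x_t^\top v)^2-Cn\rho-\sqrt r\,\kappa pm\ge cn.$$
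Cauchy–Schwarz then gives $H:=\sum_bw_bz_bz_b^\top\succeq cpm^2I$.

Consider an iteration that starts with error $e=\|\hat W-W\|_\square$. The indicator of the regular batches is a feasible weight vector. By (7), it satisfies
$$\max_{f\in[-1,1]^p}\sum_bw_b\big(f^\top(N_b-\hat Wz_b)\big)^2\le Cpm^2(\rho+e)^2.$$
The computed weights satisfy the same bound with a larger $C$. This follows from Nesterov's inequality, $f^\top Df\le\operatorname{tr}D$ and $m\rho\ge1$. Consequently $\sum_bw_b(f^\top\zeta_b)^2\le Cpm^2(\rho+e)^2$, where the sum includes the rogue batches.

The next iterate is $W+\sum_bw_b\zeta_bz_b^\top H^{-1}$. Apply Cauchy–Schwarz separately to the regular batches, using (7), and to the at most $2\epsilon p$ rogue batches. The new error is at most
$$\frac C{pm}\max_f\sum_bw_b|f^\top\zeta_b|\le C\rho+C\sqrt\epsilon\,(\rho+e)\le C\rho+e/2.$$
The initial error is at most $C$, so the final error is at most $C\rho+C/n\le C\rho$. ∎

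**Proof of Proposition 3.** Condition on $\mathcal F_{n/2}$ and work on the $\mathcal F_{n/2}$-measurable event $\|M^{-1}\|\le C$. Each $\theta_A$ is now fixed, with $\|\theta_A\|\le C$. Fix $A$ and put $\sigma=\alpha+\|\theta_A\|$. For $t\in\mathcal R$,

$$g_t=\hat x_t\,\xi_t(A)+\delta_t+\hat x_t\hat x_t^\top(\theta_A-\theta),\qquad\delta_t=\hat x_t\big(\mu_t(A)-\hat x_t^\top\theta_A\big), \tag{8}$$

where $\xi_t(A)=\mathbf 1_A^\top\xi_t$. We have $|\mu_t(A)-x_t^\top\theta_A|\le\eta\le\alpha$. Together with (5), this gives

$$\mu_t(A)\le C\sigma\quad(t\in\mathcal R),\qquad\sum_{t\in\mathcal R}\|\delta_t\|\le Cp(\sigma\sqrt m+m\eta). \tag{9}$$

*Step 1: a point near $\theta_A$ is admissible.* In this step, $C$ does not depend on $K$. Let $\theta^\circ$ be a lattice point nearest to $\theta_A$. It lies in $\Theta$ for large $K$. Since $n\alpha\ge\Delta^{-2}$, we have $\|\theta^\circ-\theta_A\|\le\sqrt r/n\le\alpha/2$. Therefore
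$$L:=L(\theta^\circ)\ge K\big(1+\sqrt{m\sigma/2}+m\eta\big).$$

A regular batch is stopped only if one of the three terms in (8) has a running sum of norm greater than $L/3$. The third term never does, since its running sums have norm at most $r^{3/2}$. By (9) and $\sigma\le C$, the second term does so in at most $Cp/K$ batches.

For the first term, let $G_b(t)$ be its running sum in batch $b$ at time $t$, frozen once its norm exceeds $L/3$. Set $G_b=0$ for rogue or unopened batches. Define
$$Z_t=\prod_{b\le 2p}\big(1+9K^2\|G_b(t)\|^2/L^2\big).$$
At time $t$, only the factor with the predictable index $b(t)$ changes. By (9), the conditional expected increase of $\|G_{b(t)}\|^2$ is at most $C\sigma$. Every factor is at least 1, so
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le Z_{t-1}(1+CK^2\sigma/L^2)\le Z_{t-1}(1+C/m).$$
Thus $\mathbb EZ_n\le e^{Cp}$. By Markov's inequality and a union bound over at most $2^p$ sets, $Z_n\le e^{(C+4)p}$ for all $A$ with probability at least $1-e^{-3p}$.

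Each frozen batch contributes a factor of at least $K^2$, so at most $Cp/\log K$ batches are frozen. In total, at most $2\epsilon p+Cp/K+Cp/\log K\le\kappa p$ batches are stopped, once $K$ is large. Hence $\theta^\circ$ is admissible.

*Step 2: a uniform expansion.* For $\theta\in\Theta$, let $I_t$ indicate that $g_t$ is included in $S_A(\theta)$. This indicator is predictable. There are at most $(ep/s)^s(3Kn)^r\le e^{C\ell}$ pairs $(A,\theta)$. By Freedman's inequality and (9), with probability at least $1-n^{-3}$, all pairs satisfy
$$\Big\|\sum_{t\in\mathcal R}I_t\hat x_t\xi_t(A)\Big\|\le C\big(\sqrt{n\sigma\ell}+\ell\big)\le Cn\Delta\sigma.$$
By (9), the terms $\delta_t$ also contribute at most $Cn\Delta\sigma$.

Since $\|g_t\|\le C$, any batch contributes at most $CL(\theta)$ to $S_A(\theta)$. With $\sigma'=\alpha+\|\theta\|\ge\alpha$, the rogue batches therefore contribute at most
$$C\epsilon p\big(1+\sqrt{m\sigma'}+m\eta\big)\le Cn\sigma'\Big(\frac{\epsilon p}{n\alpha}+\epsilon\sqrt{\frac p{n\alpha}}+\frac\eta\alpha\Big)\le Cn\Delta\sigma'.$$
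Put $H_\theta=\sum_{t\in\mathcal R}I_t\hat x_t\hat x_t^\top$. We have shown that

$$\|S_A(\theta)-H_\theta(\theta_A-\theta)\|\le Cn\Delta\big(\sigma+\|\theta-\theta_A\|\big)\qquad\text{for all }\theta\in\Theta. \tag{10}$$

*Step 3: conclusion.* For admissible $\theta$, at most $\kappa pm\le2\kappa n$ times are ignored. By (5) and (6), $H_\theta\succeq(c-C\rho-2r\kappa)nI\succeq (c/2)nI$.

Since $\|H_{\theta^\circ}\|\le rn$ and $n\Delta\alpha\ge1$, (10) gives $\|S_A(\theta^\circ)\|\le Cn\Delta\sigma$. By Step 1, the same bound holds for $\|S_A(\hat\theta_A)\|$. Applying (10) at $\hat\theta_A$ now gives
$$\|\hat\theta_A-\theta_A\|\le C\Delta\big(\sigma+\|\hat\theta_A-\theta_A\|\big).$$
The claim follows when $C\Delta\le1/2$. ∎

**Proof of Proposition 4.** Let $\omega=M^{-1}\bar x$. By (5), $\omega=\frac2n\sum_{t\in\mathcal R}u_{X_t}+O(\rho+\epsilon)$. Since $u_{ik}\ge u_{ik}^2$, the design event gives $\gamma\le\omega_k\le2$ for all $k$. As $V^\top a\ge0$, it follows that
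$$\bar x^\top\theta_a=\omega^\top V^\top a\asymp\|\theta_a\|.$$
This quantity is at least $\gamma\alpha$ for $a=\mathbf 1_{A_k}$. For small $\delta$, every anchor set is therefore kept, and every kept $a$ has $\|\theta_a\|\ge c\alpha$. For kept $a$ we obtain
$$\hat y_a=B\lambda_a+O(\delta),\qquad B=M^{-\top}\operatorname{diag}(\omega)^{-1},\qquad\lambda_a=\frac{\operatorname{diag}(\omega)V^\top a}{\omega^\top V^\top a}.$$
Here $\|B\|,\|B^{-1}\|\le C$. Each $\lambda_a$ is a probability vector, and $\lambda_a=e_k$ for $a=\mathbf 1_{A_k}$.

Let $\Lambda$ collect the vectors $\lambda_a$ of the selected points. Comparison with the anchor sets gives $|\det\Lambda|\ge1-C\delta$. By Hadamard's inequality, each column $\lambda$ satisfies $\max_k\lambda_k\ge\|\lambda\|^2\ge1-C\delta$. So each column is within $C\delta$ of a coordinate vector. These coordinate vectors are distinct, since otherwise $|\det\Lambda|\le C\delta$.

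Thus $\hat B=B\Pi+O(\delta)$ for a permutation matrix $\Pi$. Since $WB^{-\top}=V\operatorname{diag}(\omega)$, Proposition 2 gives
$$\|\hat W\hat B^{-\top}-V\operatorname{diag}(\omega)\Pi\|_\square\le C(\rho+\delta).$$
Taking positive parts does not increase the columnwise $\ell^1$ error. Normalizing multiplies it by at most $2/\gamma$. ∎

## B Proof of Theorems 1–2 and Corollary 1

**Theorem 1.** The loss is at most 2, so we may assume that $\Delta$ (or $\Delta'$) is below a small constant. In particular, $n$ is large. Adding states to reach $p=\lceil\log n\rceil$ preserves the assumptions and $\mathcal E$. It changes $\Delta$ and $\Delta'$ by at most a constant factor, because $s\log(ep/s)\le p$ and $\log n/(n\alpha)\le\Delta^2$.

For Algorithm 1, apply Proposition 4 with $\delta=C\Delta$, as Proposition 3 allows. For the fast variant, apply it with $\delta=C\rho/\alpha$, as Proposition 2 allows. The total failure probability is $O(n^{-3})\le n^{-2}$.

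Steps 1, 2 and 5 take polynomial time. Step 3 takes polynomial time per set, and Step 4 examines at most $(ep/s)^{rs}$ tuples.

In the fast variant, scaling $a$ down does not change $\hat y_a$. So the points $\hat y_a$ form a rescaled copy of the section of $\hat W^\top[0,1]^p$ by the hyperplane $\bar x^\top\theta=\gamma\alpha/2$. This zonotope has $O(p^{r-1})$ facets, whose normals are orthogonal to $r-1$ rows of $\hat W$. The vertices of the section can therefore be listed in time $p^C$. As $|\det|$ is convex in each column, it suffices to search over them. ∎

**Theorem 2.** Apply Azuma's inequality to the first $k$ exits from $i$ in $T_2$, with a union bound over $i\le p\le n$ and $k\le n$. With probability at least $1-n^{-3}$, all regular states with $n_i\ge1$ satisfy $\|\tilde x_i-Mu_i\|\le C(\eta+\sqrt{\log n/n_i})$. We include the complement in the exceptional event above. After relabeling, $\|\Phi^\top\hat V-M\|\le C\Delta$. The claim follows from $\|M^{-1}\|\le C$, since projection onto the simplex is nonexpansive. ∎

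**Corollary 1.** Let $\bar u=U^\top\pi$. Then $\bar u_k\ge\pi_{\min}(U^\top U)_{kk}\ge c$. Since $\pi=V\bar u$, all entries of $V$ are at most $C/p$. Hence
$$\|Va\|_1\ge\|Va\|^2/\|Va\|_\infty\ge c\|a\|.$$
An anchor $j$ of meta-state $k$ has $V_{jk}\ge\pi_j\ge1/(\gamma_1p)$. So Assumption 2 holds.

We may assume $n\ge Cp\log n$, since otherwise the bound is trivial. By Chernoff's inequality, with probability at least $1-n^{-2}$, every state has between $cn/p$ and $Cn/p$ exits in each half. Both matrices in $\mathcal E$ then dominate $(cn/p)(U^\top U-qI)\succeq c'nI$. Thus $\mathcal E$ holds with $\epsilon=Cq/p$, and Theorems 1–2 apply. ∎

**The claims in the remarks.** The $r$-th eigenvalue of $P^\top P$ is at most $\lambda_{\min}(U^\top U)\lambda_{\max}(V^\top V)$, and also at most $p\,\lambda_{\min}(V^\top V)$. The hypotheses of [9, Theorem 2] bound this eigenvalue below by a constant and include $\lambda_{\max}(V^\top V)\le C/p$. So they imply (2).

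For a trajectory with kernel $Q$, let $f(i)=u_{ik}u_{il}1\{i\notin O\}$. Choose $h\le C\tau$ with $\|Q^hf-\pi^\top f\|_\infty\le\gamma/(4r)$. Along each residue class modulo $h$, the variables $f(X_t)-Q^hf(X_{t-h})$ are martingale differences bounded by 1. Within either half, their sum is at most $\gamma n/(4rh)$ in absolute value, except with probability $2e^{-cn/h}$.

For $n\ge C\tau\log n$, a union bound shows that each entry of the two matrices in $\mathcal E$ is within $\gamma n/r$ of $\frac n2\pi^\top f$, with probability at least $1-n^{-2}$. Both matrices then dominate $2\gamma nI-\gamma nI$.

## C Proof of Theorem 3

### C.1 A family of models

Fix integers $1\le s_0\le s$ and $J\ge1$ with $s_0J\le p/4$ and $\alpha J\le1/8$. Let $d\ge0$ be below a small constant. Put $\beta=2\alpha/s_0$ and $h=2\lfloor p/(4r)\rfloor$. Partition the states and define the rows of $\tilde V$ as follows.

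- There are groups $G_1,\dots,G_r$ of $h$ states each. A state in $G_k$ has row $(\mathbf 1+e_k)/(2(r+1)h)$.
- A *pool* consists of $s_0$ blocks of $J$ states. Each has row $\beta((1-d)e_1+de_2)$.
- For each $k\ge2$, one state has row $2\alpha e_k$.
- At least $p/5$ states remain, and $\nu$ denotes the uniform law on them. Each column spreads its remaining mass, which lies in $[1/4,1/2]$, according to $\nu$.

Let $u_i=(\mathbf 1+e_k)/(r+1)$ on $G_k$, and $u_i=\mathbf 1/r$ elsewhere. The law $\pi=\tilde V\mathbf 1/r$ gives mass $1/(2r)$ to each group, so $U^\top\pi=\mathbf 1/r$. Hence $\pi$ is stationary for $UV^\top$ whenever $V\mathbf 1=\tilde V\mathbf 1$. In all models below, the $X_t$ are i.i.d. from $\pi$.

**The null model.** Let $P^0=U\tilde V^\top$. Obtain $V^0$ from $\tilde V$ by replacing the second column with $((1-d)\tilde V_2-d\tilde V_1)/(1-2d)$. This is a probability vector that vanishes on the pool. We have $\tilde V=V^0Q$ for a column-stochastic $Q=I+O(d)$. So $P^0=(UQ^\top)(V^0)^\top$ is a soft aggregation in which any $s_0$ pool states anchor meta-state 1 with mass at least $\alpha$.

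**The alternatives.** For a set $A$ with one state from each pool block, let
$$V^A=\tilde V+\beta d(\mathbf 1_A-s_0\nu)(e_1-e_2)^\top,\qquad P^A=U(V^A)^\top.$$
Here $A$ anchors meta-state 1 with mass $2\alpha$. In all models, the $r-1$ single states anchor the other meta-states.

**Separation and design.** Summing over each group gives $\|V^Aa\|_1\ge\|(I+\mathbf 1\mathbf 1^\top)a\|/(2(r+1))\ge\|a\|/(2(r+1))$. The bound for $V^0$ is at least half of this. So Assumption 2 holds.

Except with probability $2re^{-cn}$, each group contains at least $n/(8r)$ of the $X_t$ in each half. If also at most $n/(16r)$ of the $X_t$ are rogue, the matrix inequalities in $\mathcal E$ hold for both $U$ and $UQ^\top$.

**Distances.** Restricted to the groups, distinct columns of $\tilde V$ are at $\ell^1$ distance $1/(r+1)$. It follows that

$$\mathcal L(V^0,V^A)\ge d/(r+1). \tag{11}$$

We have $P^0_{ij}\ge\beta/(r+1)$ on the pool and $P^0_{ij}\ge\nu_j/4$. For every row $i$, therefore,

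$$\|P^A_i-P^0_i\|_1\le4\alpha d,\qquad0\le\sum_j\frac{(P^A_{ij}-P^0_{ij})(P^{A'}_{ij}-P^0_{ij})}{P^0_{ij}}\le Cd^2\big(\beta|A\cap A'|+\alpha^2\big). \tag{12}$$

### C.2 The five lower bounds

It suffices to treat each term of $\underline\Delta$ separately. The loss is a pseudometric, so testing lower bounds between separated models give estimation lower bounds. In each case we then subtract $\mathbb P(\mathcal E^c)$. The testing inequalities used are in [23, Chapter 2]. Unless stated otherwise, $O=\emptyset$ and $s_0=J=1$.

**(i) The term $\sqrt{p/n}$.** Take $d=0$ and split $G_1$ into pairs $(j_l,j_l')$. For $v\in\{0,1\}^{h/2}$, let
$$V^v=\tilde V+\frac{d'}h\sum_lv_l(e_{j_l}-e_{j'_l})(e_1-e_2)^\top,\qquad d'=c\min\big(1,\sqrt{p/n}\big).$$
Row sums, group sums and anchors are unchanged, so these are valid models. The Varshamov–Gilbert lemma gives at least $2^{h/16}$ vectors at pairwise Hamming distance at least $h/16$. Their pairwise loss is at least $d'/8$, and the pairwise Kullback–Leibler divergence of the data is at most $Cnd'^2$. For small $c$, Fano's inequality gives error probability at least $1/2$. This also settles the theorem when $n<p$, so assume $n\ge p$ below.

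**(ii) The term $\sqrt{\log n/(n\alpha)}$.** Take $d=c\min(1,\sqrt{\log n/(n\alpha)})$. By (12), the divergence between the two data laws is at most $Cn\alpha d^2\le\frac12\log n$. By the Bretagnolle–Huber inequality, every test errs with probability at least $n^{-1/2}/4$ under one of them. This exceeds $1/n+2re^{-cn}$ for large $n$. Now use (11).

**(iii) The term $\sqrt{s'\log p/(n\alpha)}$.** Take $s_0=s'$ and $J=\lceil\sqrt p\rceil$. If $\alpha J>1/8$, then $s'\log p/\alpha\le Cp$ and (i) suffices. Otherwise take $d=c\min(1,\sqrt{s'\log p/(n\alpha)})$ and choose $A$ uniformly at random. For independent $A$ and $A'$, the overlap $|A\cap A'|$ is Binomial$(s',1/J)$. By (12), the $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2\le e^{Cnd^2\alpha^2}\big(1+e^{Cnd^2\beta}/J\big)^{s'}\le\exp\big(p^{-1/6}\log p+p^{-1/12}\big)$$
for small $c$. For large $p$, every test errs with probability at least $0.45$ under the null or under some $A$. Now use (11).

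**(iv) The term $\eta/\alpha$.** Take $d=c\min(1,\eta/\alpha)$. By (12), data generated from $P^0$ satisfy Assumption 1 for both factorizations. By (11), the loss is at least $d/(2(r+1))$ with probability at least $1/2$ for one of them.

**(v) The terms in $\epsilon$.** We may assume $0<\epsilon\le1/(16r)$, at the cost of a constant factor. Put $\bar m=n/p$ and
$$d=c_*\min\Big\{1,\ \frac{\epsilon}{\min(\bar m\alpha,\sqrt{\bar m\alpha})}\Big\}.$$
Let $m_i=\#\{t:X_t=i\}$. Given the $X_t$, let $F_{0,i}=(P^0_i)^{\otimes m_i}$ and $F_{1,i}=(P^A_i)^{\otimes m_i}$, and let $t_i$ be their total variation distance. By (12), subadditivity and Pinsker's inequality,
$$t_i\le Cd\min(m_i\alpha,\sqrt{m_i\alpha})\le Cc_*\epsilon(1+m_i/\bar m).$$
Moreover, $t_i=0$ outside $G_1\cup G_2$.

Under hypothesis $j\in\{0,1\}$, make each state $i$ rogue at time 0, independently, with probability $t_i/(1+t_i)$. A rogue state draws its list of $m_i$ destinations from $(F_{1-j,i}-F_{j,i})_+/t_i$. Regular states follow the model. The list of state $i$ then has law $\max(F_{0,i},F_{1,i})/(1+t_i)$ under both hypotheses. So the two data laws are identical.

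On the groups, $\pi_i\le C/p$, so $\mathbb Em_i^2\le C\bar m^2$. Therefore
$$\mathbb E|O|\le Cc_*\epsilon p,\qquad\mathbb E\sum_{i\in O}m_i\le Cc_*\epsilon n.$$
For small $c_*$, Markov's inequality gives $\mathbb P(\mathcal E)\ge3/4$ under both hypotheses. By (11), under one of them the loss is at least $d/(2(r+1))$ with probability at least $1/2$. The two events hold together with probability at least $1/4$.

Finally, let $s=1$ and $\alpha=1/p$. Every entry of $\pi$ is then of order $1/p$. The groups give $\lambda_{\min}(U^\top U)\ge cp$, and $\|Va\|\ge\|Va\|_1/\sqrt p$ gives $\lambda_{\min}(V^\top V)\ge c/p$. So (2) holds. ∎

### C.3 A balance condition is necessary

Let $r=2$, and let $\mu$ be a law on $\{3,\dots,p\}$ with entries of order $1/p$. Put
$$V_2=(1/2,\ 0,\ \mu/2),\qquad V_1=\frac{\mathbf 1-2V_2}{p-2},\qquad u_1=e_2,\qquad u_i=\frac{(p-2,\ 1)}{p-1}\quad(i\ge2).$$
States 2 and 1 anchor meta-states 1 and 2, respectively. The first row of $P$ is $V_2$, and every other row is $(\mathbf 1-V_2)/(p-1)$.

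This matrix is doubly stochastic and $P^\top P$ is entrywise positive. So $\pi$ is uniform and the leading right singular vector is constant. The second eigenvalue of $P^\top P$ is $\|P\|_F^2-1\ge1/4-1/(p-1)$, and $\min_j(V\mathbf 1)_j\ge1/p$. Thus the conditions listed in [9, Theorem 1] hold, with $\lambda_{\min}$ read as the smallest nonzero eigenvalue.

Perturbing the entries of $\mu$ by relative amounts of order $d$ changes the law of one transition by $O(d^2/p)$ in Kullback–Leibler divergence. The packing argument in (i) then forces error at least $c\min(1,p/\sqrt n)$ with probability at least $1/2$. At $n=p^3$ this is $cp^{-1/2}$, whereas the right side of (1) is $O(p^{-1}\log^{3/2}p)$.
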